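# Hereditary PAC learning of probability distributions over a discrete domain

Claude

*Autonomous unpublished manuscript*

**Abstract**

A class of distributions over the natural numbers is *hereditarily PAC learnable* if it remains absolutely PAC learnable after any function is applied to the examples. We prove that this happens exactly when the class has polynomial metric entropy once polynomially many points of each distribution are disregarded. Every such class is learned by one combination of the frequentist strategy with learning by tests. For every other class, the generic image is not learnable. When all images are learned at the parametric rate, the entropy in question is at most quadratic in the number of examples, up to logarithms, and the square is necessary. We also characterize two variants. All noisy images of a class are learnable iff its ordinary metric entropy is polynomial. All its images are computably learnable iff the frequentist learner learns it.

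## 1. Introduction

In PAC learning of distributions, the learner knows a class $\mathscr D$ and receives independent examples from an unknown $p\in\mathscr D$. It must approximate $p$ in the distance $D(p,q)=\sum_x|p(x)-q(x)|$. Magnoni, Mirolli, Montagna and Simi [10] call a class over $\mathbf N$ *absolutely PAC learnable* when the number of examples needed is polynomial in the inverse accuracy and independent of the target.

They study two strategies. The *frequentist learner* outputs the empirical distribution. It succeeds exactly on the *polynomially localized* classes, whose members have more than $1-1/n$ of their mass on $\mathrm{poly}(n)$ points. A learner *by tests* compares the frequencies of certain sets with their probabilities under the hypotheses. By a theorem of Yatracos [15], such comparisons suffice for every class of polynomial metric entropy.

Neither condition is necessary for learnability. The uniform distributions on finite sets are not learnable [10, Example 3.2], but they become learnable if half of the mass is moved to a point that codes the set. Devices of this kind separate learning from robust learning in [2], and [10] remarks that its examples of efficient non-frequentist learning are contrived. Diakonikolas [6] asked for a complexity measure characterizing the number of examples. Lechner and Ben-David [9] showed that no single dimension does so.

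Inductive inference met the same difficulty. Bārzdiņš proposed to exclude coding tricks by requiring all effective transforms of a class to be learnable, and conjectured that only learning by enumeration would survive. Fulk [7] refuted the conjecture, and Ott and Stephan [11] recovered it under a stronger requirement.

The present paper settles the analogous question for distributions. We require that, for every function $\varphi$, the distribution of $\varphi(x)$ be learnable from examples of $\varphi(x)$ alone. This covers hidden variables, censoring and rounding. Both the learner and its polynomial may depend on $\varphi$.

The answer is given by the *reduced entropy* $h(\mathscr D,\varepsilon)$. This is the least $h$ such that every member of $\mathscr D$, outside $h$ points of its own, is $\varepsilon$-close to one of $2^h$ fixed distributions.

| Requirement | Equivalent condition | Theorem |
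|---|---|---|
| All images are learnable | polynomial reduced entropy | 4.1 |
| All images are computably learnable | polynomial localization | 5.1 |
| All noisy images are learnable | polynomial metric entropy | 6.1 |

The first line is the main result. It gives the weakest sufficient condition for learnability that is preserved by processing the data. It does not characterize ordinary learnability: uniform distributions on intervals, for instance, are learnable but have infinite reduced entropy.

The characterization is quantitative. If all images can be learned from $K\varepsilon^{-2}\log(2/\varepsilon)$ examples, then $h(\mathscr D,\varepsilon)$ is at most $K^2\varepsilon^{-2}$ up to logarithms. Section 6 shows that both exponents are optimal. It also shows that no polynomial bound follows from learnability of all images at a single accuracy.

The closest earlier converses to Yatracos' theorem assume densities bounded above and below [14], or learners with pure differential privacy [4]. We assume neither. Closure under products and mixtures is studied in [1], and recovery of a distribution from perturbed examples in [3]. We know of no earlier characterization of learnability under all images.

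Several tools are borrowed. The learner of Section 3 adapts [15]. Lemma 2.5 is a Fano-type counting argument, as in [10, Section 3]. Section 4 uses a disjointification in the manner of Rosenthal [13] and random separation [5]. The random sets of Section 6 are samplers and extractors of the usual kind [12].

## 2. Preliminaries

Classes are non-empty, and countable domains are identified with subsets of $\mathbf N$. The letter $C$ denotes absolute constants, $\log$ has base 2, and $0<\varepsilon\le1$. We write $p(z)=\sum_xp(x)z(x)$ for a function $z$. The frequency distribution of a sample $\sigma$ is $f_\sigma$.

A *map* is a function $\varphi:\mathbf N\to\mathbf N$, and $\varphi p(y)=p(\varphi^{-1}(y))$. A *channel* is a stochastic matrix $T$, and $Tp(y)=\sum_xp(x)T(x,y)$. We call $\varphi\mathscr D$ an *image* of $\mathscr D$, and $T\mathscr D$ a *noisy image*. Channels do not increase $D$.

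**Definition 2.1.** $m(\mathscr D,\varepsilon)$ is the least $m\ge1$ for which some function $\Phi$ of $m$ examples satisfies $D(\Phi(\sigma),p)\le\varepsilon$ with probability at least $3/4$, for every target $p\in\mathscr D$. It is $\infty$ if there is no such $m$.

As in [10], $\mathscr D$ is absolutely PAC learnable *with polynomial $P$* if $P(n)$ examples give error less than $1/n$ with probability greater than $1-1/n$. The output must be a finitely supported rational distribution, written as a table. Learning is *computable* if the learner runs in polynomial time.

Absolute PAC learnability is equivalent to a polynomial bound on $m(\mathscr D,1/n)$. To raise the confidence, run the learner with accuracy $1/4n$ on $O(\log 2n)$ independent samples. Choose an output within $1/2n$ of more than half of the outputs, and round it.

**Definition 2.2.** $\mathscr D$ is *hereditarily PAC learnable* if all its images are absolutely PAC learnable. We put $m^*(\varepsilon)=\sup_\varphi m(\varphi\mathscr D,\varepsilon)$.

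**Definition 2.3.** The *metric entropy* $H(\mathscr D,\varepsilon)$ is the logarithm of the least number of closed $\varepsilon$-balls covering $\mathscr D$. The *reduced entropy* $h(\mathscr D,\varepsilon)$ is the least integer $h\ge1$, or $\infty$, for which there is a set $V$ of at most $2^h$ distributions with the following property. For every $p\in\mathscr D$ there are $v\in V$ and a set $A$ of at most $h$ points such that
$$\sum_{x\notin A}|p(x)-v(x)|\le\varepsilon .$$

Replacing $v,A$ by $\varphi v,\varphi(A)$ shows that
$$h(\varphi\mathscr D,\varepsilon)\le h(\mathscr D,\varepsilon).\tag{2.1}$$

We use Hoeffding's inequalities, including his comparison of sampling with and without replacement [8], and the following facts.

**Proposition 2.4.**

(a) (Turán) *A graph with $X\ge1$ vertices and $Y/2$ edges has an independent set of size at least $X^2/(X+Y)$.*

(b) (Gilbert–Varshamov) *There are at least $e^{r/8}$ words in $\{0,1\}^r$ with pairwise Hamming distances greater than $r/4$.*

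(c) *If $p(x)\le\tau$ on $B$ and $p(B)\ge2r\tau$, then $B$ contains $r$ disjoint finite sets with masses in $[\tau,2\tau]$.*

For (c), fill each set until its mass first reaches $\tau$.

**Lemma 2.5.** *Let $p_1,\dots,p_M$ have pairwise distances greater than $2\varepsilon$, and let $m(\{p_1,\dots,p_M\},\varepsilon)\le m$.*

(a) *If $p_i\le U$ pointwise for all $i$, then $M\le\frac43(\sum_xU(x))^m$.*

(b) *Let $\nu\ge0$ have total mass at most 1. Suppose that for each $i$ there is a set $R_i$ with*
$$p_i(R_i)\le\frac1{8m},\qquad\sum_{x\notin R_i}p_i(x)\ln^+\frac{p_i(x)}{\nu(x)}\le I.$$
*Then $M\le2e^{8mI}$.*

**Proof.** Let $S_i\subseteq\mathbf N^m$ be the set where the output is $\varepsilon$-close to $p_i$. These sets are disjoint and $p_i^m(S_i)\ge3/4$. Summing over $i$ gives (a).

In (b), the sample avoids $R_i$ with probability at least $7/8$. By Markov's inequality, with probability at least $7/8$ the sum of $\ln^+(p_i/\nu)$ over the examples outside $R_i$ is at most $8mI$. Hence $p_i^m\le e^{8mI}\nu^m$ on a subset of $S_i$ of probability at least $1/2$. Sum over $i$ again. □

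## 3. Learning by frequencies and tests

A single strategy learns all classes of small reduced entropy. It uses tests to choose among the members of $V$, and frequencies of single points to handle the sets $A$.

**Theorem 3.1.** *Let $h=h(\mathscr D,\varepsilon)<\infty$ and $m\ge Ch/\varepsilon^2$. There is a learner with values in $\mathscr D$ such that, for every distribution $p'$, the following holds with probability at least $9/10$ over $m$ examples from $p'$. If any fraction $\alpha$ of the examples is altered, the output $q$ satisfies*
$$D(q,p)\le6D(p,p')+12\alpha+9\varepsilon\qquad\text{for all }p\in\mathscr D.$$

**Proof.** Take $V$ as in Definition 2.3. Let $Y$ range over the at most $4^h$ sets $\{x:v(x)>v'(x)\}$ with $v,v'\in V$, and define
$$\|w\|=\max_Y|w(Y)|+\sup_{|A|\le2h}\sum_{x\in A}|w(x)|.$$

Let $p,q\in\mathscr D$ be approximated by $v,v'$, and let $A$ be the union of their exceptional sets. Put $w=p-q$. Let $\chi$ be $1$ on $Y=\{v>v'\}$ and $-1$ elsewhere. Pointwise, $|w|\le\chi w+2|w-(v-v')|$. Sum this outside $A$ and use $\sum_x\chi(x)w(x)=2w(Y)$. We obtain
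$$D(p,q)\le2\|p-q\|+4\varepsilon.\tag{3.1}$$

With probability at least $9/10$ we have $\|f_\sigma-p'\|\le\varepsilon$. Indeed, Hoeffding's inequality and a union bound control the first term. The second is at most $\sqrt{2h}\,\|f_\sigma-p'\|_2$, and $\mathbb E\|f_\sigma-p'\|_2^2\le1/m$.

On the altered sample $\sigma'$, the learner outputs a $q\in\mathscr D$ minimizing $\|q-f_{\sigma'}\|$ up to $\varepsilon/2$. On differences of distributions, $\|\cdot\|$ is at most $\frac32D$. Therefore
$$\|p-q\|\le2\|p-f_{\sigma'}\|+\varepsilon/2\le3D(p,p')+6\alpha+5\varepsilon/2,$$
and (3.1) finishes the proof. □

**Corollary 3.2.** *Given a finite list $V$ and $O(\varepsilon^{-2}\log 2|V|)$ examples from $p'$, one can select $q\in V$ such that $D(q,p')\le7\min_{v\in V}D(v,p')+9\varepsilon$ with probability at least $9/10$.*

**Example 3.3.** Let $q(x)$ be proportional to $1/((x+2)\ln^2(x+2))$, and let $\delta_y$ be the point mass at $y$. The class $\{(q+\delta_y)/2:y\in\mathbf N\}$ has reduced entropy 1. It is neither polynomially localized nor totally bounded.

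## 4. Non-computable hereditary PAC learning

The set of maps carries the product topology.

**Theorem 4.1.** *For a class $\mathscr D$ of distributions, the following are equivalent:*

(i) *$\mathscr D$ is hereditarily PAC learnable.*

(ii) *The maps $\varphi$ for which $\varphi\mathscr D$ is absolutely PAC learnable form a non-meagre set.*

(iii) *$h(\mathscr D,1/n)$ is bounded by a polynomial in $n$.*

(iv) *All images of $\mathscr D$ are absolutely PAC learnable with the same polynomial.*

**Theorem 4.2.** *For every class, $m^*(9\varepsilon)\le Ch(\mathscr D,\varepsilon)/\varepsilon^2$ and*
$$h(\mathscr D,12\varepsilon)\le C\,m^*(\varepsilon)\Big(1+\sum_{j=1}^{\lceil\log8m^*(\varepsilon)\rceil}4^{-j}\,m^*(2^{-j}/40)\Big).\tag{4.1}$$
*In particular, if $m^*(\varepsilon)\le K\varepsilon^{-2}\log(2/\varepsilon)$ for all $\varepsilon$, then*
$$h(\mathscr D,\varepsilon)\le CK^2\varepsilon^{-2}\log^3(2K/\varepsilon).\tag{4.2}$$

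Both theorems rest on the next proposition. It allows finitely many values of the map to be fixed in advance.

**Proposition 4.3.** *Let $g$ be a function from a set $G$ of $s<\infty$ points into $\mathbf N$. Let $\mu(\varepsilon)$ be the supremum of $m(\varphi\mathscr F,\varepsilon)$ over maps $\varphi\supseteq g$ and finite $\mathscr F\subseteq\mathscr D$. Put*
$$J=\lceil\log8\mu(\varepsilon)\rceil,\qquad r_j=\big\lceil8\mu(2^{-j}/40)\ln(1+s+2^{1-j})\big\rceil+8.$$
*Then*
$$h(\mathscr D,12\varepsilon)\le s+C\mu(\varepsilon)\Big(\ln(2s+2)+\sum_{j=1}^J2^{-j}r_j\Big).$$

**Proof.** We may assume that the right side is finite. The proof has three steps. First we show that the small masses of all members of $\mathscr D$ nearly fit under a common envelope. Then we isolate the few points at which a member can carry much information. Finally we hide those points by a random map and apply the counting lemma.

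*Claim 1.* Let $j\le J$ and $\tau_j=2^{-j}/(4r_j)$. There is a distribution $\nu_j$ such that, for all $p\in\mathscr D$,
$$p\{x\notin G:\ e^{3r_j}8^j\nu_j(x)<p(x)\le\tau_j\}\le2^{-j}.$$

*Proof.* Write $\eta=2^{-j}$, $r=r_j$, $\tau=\tau_j$, and suppose that the claim fails. Let $t=\lceil4\cdot2^r/\tau\rceil$. Since $r\ge8$,
$$2t^2/\eta\le578\,r^24^r\eta^{-3}\le e^{3r}\eta^{-3}.$$
Every non-negative function of total mass at most $e^{3r}\eta^{-3}$ lies below $e^{3r}\eta^{-3}\nu$ for some distribution $\nu$. So we can choose $p_1,\dots,p_t\in\mathscr D$ in turn such that $p_i(B_i)>\eta$, where
$$B_i=\Big\{x\notin G:\ \frac{2t}{\eta}\sum_{l<i}p_l(x)<p_i(x)\le\tau\Big\}.$$

For $l>i$ we have $p_i(B_l)\le\eta/2t$. Thus the sets $B_i'=B_i\setminus\bigcup_{l>i}B_l$ are disjoint, and $p_i(B_i')>\eta/2=2r\tau$. By Proposition 2.4(c), $B_i'$ contains disjoint pieces $B_{i1},\dots,B_{ir}$ with $p_i$-masses in $[\tau,2\tau]$.

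Keep each index independently with probability $\tau/2$. Given that $i$ is kept, the expected $p_i$-mass of the other kept sets $B_l'$ is at most $\tau/2$. So this mass is at most $\tau$ with probability at least $1/2$. Hence there is a set $S$ of at least $t\tau/4\ge2^r$ indexes such that
$$\sum_{l\in S,\ l\ne i}p_i(B_l')\le\tau\qquad(i\in S).\tag{4.3}$$

Shrink $S$ so that it indexes the words $c_i$ of a code as in Proposition 2.4(b). Extend $g$ to a map $\varphi$ as follows. For $i\in S$, send $B_{ia}$ to the label $(a,c_i(a))$. Send all remaining points to a label $*$. These $2r+1$ labels are chosen outside the range of $g$.

Let $i\ne l$ be in $S$. There are more than $r/4$ labels used by $c_i$ and not by $c_l$. Each has mass at least $\tau$ under $\varphi p_i$. By (4.3), their total mass under $\varphi p_l$ is at most $\tau$. The same holds with $i,l$ exchanged, so
$$D(\varphi p_i,\varphi p_l)\ge2(r\tau/4-\tau)\ge r\tau/4=\eta/16>2\cdot\eta/40 .$$

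Moreover, $\varphi p_i$ is at most $3\tau$ on each of the $2r$ pairs, and its remaining mass lies on $s+1$ or fewer fixed points. Since $6r\tau\le2\eta$, Lemma 2.5(a) gives
$$e^{r/8}\le\tfrac43(1+s+2\eta)^{\mu(\eta/40)}.$$
This contradicts the definition of $r$ and proves Claim 1.

For $p\in\mathscr D$, let $R_0(p)=\mathbf N\setminus G$ and
$$R_j(p)=\{x\in R_{j-1}(p):\ e^{3r_j}8^j\nu_j(x)<p(x)\le\tau_j\},$$
$$A(p)=\bigcup_{j=1}^J\{x\in R_{j-1}(p):\ p(x)>\tau_j\}.$$
By Claim 1, $p(R_j(p))\le2^{-j}$. The $j$th set in the union therefore has at most $2^{1-j}/\tau_j=8r_j$ points, and
$$|A(p)|\le a:=8\sum_{j\le J}r_j.$$

For $Z\subseteq\mathbf N\setminus G$, let $\varphi_Z$ extend $g$, send $Z$ to a new label $*$, and send the remaining points injectively to further new labels. Say that $p$ *survives* if $A(p)\subseteq Z$. Put
$$m=\mu(\varepsilon),\qquad I=\ln(2s+2)+13+6\sum_{j\le J}2^{-j}r_j.$$

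*Claim 2.* For every $Z$, a finite set of survivors whose images have pairwise distances greater than $2\varepsilon$ has at most $2e^{8mI}$ members.

*Proof.* Let $\nu$ be the sum of $\sum_j2^{-j-1}\varphi_Z\nu_j$ and one half of the uniform distribution on $g(G)\cup\{*\}$. For a survivor $p$, take $\varphi_Z(R_J(p)\setminus Z)$ as its exceptional set in Lemma 2.5(b). Its mass is at most $2^{-J}\le1/8m$.

On $g(G)\cup\{*\}$, the ratio $\varphi_Zp/\nu$ is at most $2s+2$. Now let $x\notin Z$ lie in $R_{j-1}(p)\setminus R_j(p)$. Since $x\notin A(p)$, we have $p(x)\le\tau_j$, and therefore $p(x)\le e^{3r_j}8^j\nu_j(x)$. The ratio at $\varphi_Z(x)$ is thus at most $e^{3r_j}2^{4j+1}$. The sum in Lemma 2.5(b) is at most
$$\ln(2s+2)+\sum_{j\le J}2^{1-j}\big(3r_j+(4j+1)\ln2\big)\le I.$$
This proves Claim 2.

Let $k=\lceil64mI\rceil+16$. Call $p,q\in\mathscr D$ *apart* if
$$\Delta(p,q):=\sum_{x\notin G\cup A(p)\cup A(q)}\min\{|p(x)-q(x)|,\ 12\varepsilon/k\}\ \ge12\varepsilon .$$

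*Claim 3.* There are no $2^{a+k}$ members of $\mathscr D$ that are pairwise apart.

*Proof.* Suppose there are. Put each point of $\mathbf N\setminus G$ into $Z$ independently with probability $1/2$. Let $X$ count the survivors among these members. Let $Y$ count the ordered pairs of distinct survivors whose images are within $2\varepsilon$.

Each member survives with probability at least $2^{-a}$. So $\mathbb EX\ge2^k$, and $\mathbb EX\le2^{-k}\,\mathbb EX^2$.

Condition on the survival of two of them, $p$ and $q$. This does not affect the points in the sum $\Delta=\Delta(p,q)$. The terms with $x\notin Z$ have expected sum $\Delta/2$, and their sum is a lower bound for $D(\varphi_Zp,\varphi_Zq)$. By Hoeffding's inequality, this sum is at most $\Delta/4$ with probability at most
$$\exp\Big(-\frac{2(\Delta/4)^2}{\Delta\cdot12\varepsilon/k}\Big)\le e^{-k/8}.$$
Since $\Delta/4>2\varepsilon$, we get $\mathbb EY\le e^{-k/8}\,\mathbb EX^2$.

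It follows that some $Z$ has $X\ge1$ and $X+Y\le2e^{-k/8}X^2$. By Proposition 2.4(a), at least $e^{k/8}/2>2e^{8mI}$ survivors have images at pairwise distances greater than $2\varepsilon$. This contradicts Claim 2 and proves Claim 3.

To finish, let $V$ be a maximal set of pairwise apart members. Then $|V|<2^{a+k}$, and each $p\in\mathscr D$ has some $v\in V$ with $\Delta(p,v)<12\varepsilon$. Fewer than $k$ terms of this sum reach $12\varepsilon/k$. Disregarding those points together with $G\cup A(p)\cup A(v)$ gives
$$h(\mathscr D,12\varepsilon)\le s+2a+k.$$
Since $2^J\le16m$, we have $a\le128m\sum_j2^{-j}r_j$. The stated bound follows. □

**Proof of Theorem 4.2.** The first inequality follows from (2.1) and Theorem 3.1. For (4.1), take $G=\emptyset$ in Proposition 4.3. Then $\mu\le m^*$ and $r_j\le16\cdot2^{-j}m^*(2^{-j}/40)+9$. Under the last hypothesis, the $j$th term of the sum is $O(Kj)$ and there are $O(\log(2K/\varepsilon))$ terms. This gives (4.2). □

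**Proof of Theorem 4.1.** (iii) ⇒ (iv) follows from Theorem 4.2, and (iv) ⇒ (i) is immediate. Baire's theorem gives (i) ⇒ (ii).

(ii) ⇒ (iii). For an integer $c\ge1$, let $E_c$ be the set of maps whose image of $\mathscr D$ is learnable with polynomial $(cn)^c$. By (ii), the closure of some $E_c$ contains all extensions of some finite $g$.

Fix $\varphi\supseteq g$, a finite $\mathscr F\subseteq\mathscr D$, and $\varepsilon$. Let $n=\lceil8/\varepsilon\rceil$ and $m=(cn)^c$. Choose $\psi\in E_c$ that agrees with $\varphi$ on a set of mass at least $1-1/8m$ under every $p\in\mathscr F$. Samples of size $m$ from $\varphi p$ and $\psi p$ can be coupled to agree with probability at least $7/8$. Also $D(\varphi p,\psi p)\le1/n$.

The learner for $\psi\mathscr D$ therefore learns $\varphi\mathscr F$ with error at most $2/n\le\varepsilon$ and probability at least $3/4$. Hence $\mu(\varepsilon)\le(c\lceil8/\varepsilon\rceil)^c$, and Proposition 4.3 gives (iii). □

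**Remark 4.4.** By Theorems 4.1 and 3.1, every hereditarily learnable class can be learned from misspecified and adversarially altered examples. The additional error is proportional to the perturbation. For classes that are merely learnable, this is false [2].

For effectively given classes, effective maps suffice, as in Bārzdiņš' proposal.

**Corollary 4.5.** *Let $\mathscr D=\{p_i:i\in\mathbf N\}$, where the reals $p_i(x)$ are uniformly computable. If $\varphi\mathscr D$ is absolutely PAC learnable for every total recursive $\varphi$, then $\mathscr D$ is hereditarily PAC learnable.*

**Proof.** Suppose that (iii) fails. Given a finite $g$ and $c\ge1$, search for $n\ge8$, a finite $\mathscr F\subseteq\mathscr D$, a finite $g'\supseteq g$, and finitely supported rational distributions $q_p$ for $p\in\mathscr F$. With $m=(cn)^c$, we require:

1. For each $p\in\mathscr F$, $\ \sum_y|p(g'^{-1}(y))-q_p(y)|+p(\mathbf N\setminus\operatorname{dom}g')<1/100m$.
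2. No learner with values among the $q_p$ learns all of them from $m$ examples with error at most $3/n$ and probability at least $4/5$.

The first condition is semidecidable and the second is decidable. The first implies $D(\psi p,q_p)<1/100m$ for every $\psi\supseteq g'$.

If the search never ended, we would have $m(\varphi\mathscr F,4/n)\le(cn)^c$ for all $\varphi\supseteq g$, all finite $\mathscr F$ and all $n\ge8$. Proposition 4.3 would then give (iii). So the search ends.

No extension of $g'$ lies in $E_c$, because its learner, rounded to the nearest $q_p$, would violate condition 2. Repeat for $c=1,2,\dots$, each time also defining the map at the least point where it is undefined. We obtain a total recursive map outside every $E_c$. □

## 5. Computable hereditary PAC learning: the frequentist learner

With polynomial time and the tabular hypotheses of [10], only the frequentist strategy remains. The argument here is much simpler.

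**Theorem 5.1.** *The following are equivalent:*

(i) *Every image of $\mathscr D$ is computably absolutely PAC learnable.*

(ii) *$\mathscr D$ is polynomially localized.*

**Proof.** (ii) ⇒ (i). Images of polynomially localized classes are polynomially localized. The frequentist learner learns them by [10, Theorem 4.3].

(i) ⇒ (ii). Suppose that (ii) fails. There are countably many pairs consisting of a polynomial-time learner $\Phi$ and a polynomial $P(n)=(cn)^c$. It suffices to extend any finite $g$ to a finite function all of whose extensions defeat a given pair.

There is a constant $b$, depending only on the pair, with the following property. For each fixed $k$ and all large $n$, on accuracy parameter $8n$ and $P(8n)$ examples bounded by $n^k$, the table output by $\Phi$ has at most $n^b$ points. Let $k=b+2$.

For arbitrarily large $n$, some $p\in\mathscr D$ has mass at least $1/n$ outside every set of $n^k$ points. Put $\tau=2n^{-k}$. For large $n$, the points outside $\operatorname{dom}g$ with $p(x)\le\tau$ have total mass at least $1/n$. By Proposition 2.4(c), they contain $r=\lfloor n^{k-1}/4\rfloor$ disjoint finite pieces of mass at least $\tau$.

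Send these pieces to $1,\dots,r$. Send finitely many further points to $0$, so that the mass left undefined is at most $1/(2P(8n))$. For any extension $\varphi$, with probability at least $1/2$ all examples from $\varphi p$ are bounded by $n^k$. The output then misses at least half of $1,\dots,r$, and its error is at least $r\tau/2\ge1/8n$. □

## 6. Learning noisy images

A channel can spread a point mass over a large set. For this reason the exceptional points disappear from the characterization.

**Theorem 6.1.** *All noisy images of $\mathscr D$ are absolutely PAC learnable iff $H(\mathscr D,1/n)$ is bounded by a polynomial.*

**Proof.** Channels do not increase $H$, so sufficiency follows from Corollary 3.2.

Conversely, let $T_0$ send $x$ to a uniform point of $\{x\}\times\{1,\dots,2^x\}$. Every image of $T_0\mathscr D$ is a noisy image of $\mathscr D$. By Theorem 4.1, $h=h(T_0\mathscr D,\varepsilon)$ is polynomial in $1/\varepsilon$.

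Let $x_0=\lceil\log(2h/\varepsilon)\rceil$. The restrictions of distributions to $[0,x_0)$ split into at most $(5/\varepsilon)^{x_0}$ cells of diameter at most $\varepsilon$. Suppose that $p,q$ lie in the same cell and that $T_0p,T_0q$ are approximated by the same $v$. Then
$$D(p,q)\le\varepsilon+2\varepsilon+2h2^{-x_0}\le4\varepsilon.$$
Hence $H(\mathscr D,4\varepsilon)\le h+x_0\log(5/\varepsilon)$. □

The last inequality also transfers the bounds of Theorem 4.2 to metric entropy and noisy images. One may ask whether the square in (4.2), or the finer accuracies in (4.1), can be avoided. Both are necessary, even when all channels are allowed.

**Theorem 6.2.** *For every large integer $L$ there are finite classes $\mathscr D_1,\mathscr D_2$ such that, for every channel $T$:*

(a) *$m(T\mathscr D_1,\varepsilon)\le CL\varepsilon^{-2}\log(2/\varepsilon)$ for all $\varepsilon$, whereas $h(\mathscr D_1,1/8)\ge L^2-14L$.*

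(b) *$m(T\mathscr D_2,44/L)\le CL^5$, whereas $h(\mathscr D_2,1/8)\ge2^L-28L$.*

The distributions will be mixtures of uniform distributions on random sets of decreasing densities. A channel that separates many sets of one density must reveal much about its input. It then also reveals the sparser sets, which identify the target.

**Lemma 6.3.** *Let $Q\ge20$, $1/\rho$ and $\rho N\ge Q^4$ be integers, with $\ln M\le Q$ and $\ln(N+1)\le Q$. Let $u$ be uniform on a set $X$ of $N$ points, and put $b=Q^4/\rho$. There are sets $A_1,\dots,A_M\subseteq X$ of size $\rho N$, with uniform distributions $u_i$, such that every set $S$ of $b$ indexes satisfies:*

(a) *$\frac1b\sum_{i\in S}u_i(z)\ge u(z)-1/Q$ for all $z:X\to[0,1]$.*

(b) *$\frac1b\sum_{i\in S}|\pi(A_i)/\rho-\pi(X)|\le1/Q$ for all $\pi:X\to[0,1/b]$ of total mass at most 1.*

**Proof.** Choose the sets independently and uniformly.

For (a), it suffices to consider $z$ with values in $\{0,1\}$. A given pair $(S,z)$ fails with probability at most $\exp(-2b\rho N/Q^2)$. There are at most $e^{Qb+N}$ pairs, and $Qb+N\le b\rho N/Q^2$.

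For (b), convexity reduces the problem to $\pi=1_B/b$ with $|B|\le b$. Put $\xi_i=|A_i\cap B|-\rho|B|$. We need $\sum_{i\in S}|\xi_i|\le bQ^3$. Since $\rho|B|\le Q^4$, comparison with the binomial distribution gives $\mathbb Ee^{|\xi_i|/2Q}\le2e^{Q^2/4}$. A given pair $(S,B)$ therefore fails with probability at most $(2e^{-Q^2/4})^b$. There are at most $e^{2Qb}$ pairs.

Both union bounds are less than $1/2$. □

Fix such a family and a channel $T$. When $Tu(y)>0$, put
$$\pi_y(x)=\frac{T(x,y)}{N\cdot Tu(y)},\qquad\Lambda_y=\{x\in X:\pi_y(x)>1/b\}.$$
Otherwise put $\Lambda_y=\emptyset$. In both cases $|\Lambda_y|<b$. Let $z(x)=\sum_{y:\,x\in\Lambda_y}T(x,y)$. We call $\lambda=u(z)$ the *leak of $T$ at density $\rho$*.

**Lemma 6.4.**

(a) *Fewer than $b$ indexes satisfy $D(Tu_i,Tu)>2\lambda+2/Q$.*

(b) *Suppose $\lambda\ge4/Q$. Let $A_i',u_i'$ be a second family as in Lemma 6.3, of density $\rho'$. Let $p_i\ge wu_i'$ be distributions, where $w>0$. Let $S_0$ be a set of indexes and $t\ge1$ an integer with $(Q^5\rho'/\rho)^t|S_0|<1$. For $0<\delta<1$, put $n=\lceil2t/(\delta w\lambda)\rceil$. From $n$ examples of $Tp_i$, where $i\in S_0$ is unknown, one can form a list of at most $(Q^4/\rho')(en/t)^t$ indexes that contains $i$ with probability at least $1-\delta$.*

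**Proof.** (a) We have $Tu_i(y)=Tu(y)\,\pi_y(A_i)/\rho$. Let $\pi_y^-$ be $\pi_y$ with its values on $\Lambda_y$ replaced by 0. Then
$$D(Tu_i,Tu)\le\sum_yTu(y)\,\big|\pi_y^-(A_i)/\rho-\pi_y^-(X)\big|+u_i(z)+u(z).$$
Average over any $b$ indexes. Lemma 6.3(b), and Lemma 6.3(a) applied to $1-z$, bound the average by $2\lambda+2/Q$.

(b) Given a set $S$ of indexes, call $x$ *light* if it belongs to at most $Q\rho'|S|$ of the sets $A_l'$ with $l\in S$. At most a fraction $1/Q$ of the points are not light. Define
$$S_y=\{l\in S:\ A_l'\text{ contains a light point of }\Lambda_y\},$$
$$E(S)=\{l\in S:\ u_l'(z1_{\rm light})<\lambda/2\}.$$
Then $|S_y|\le(Q^5\rho'/\rho)|S|$. Since $\lambda/2\le\lambda-2/Q$, Lemma 6.3(a) gives $|E(S)|<Q^4/\rho'$. If $i\in S\setminus E(S)$, a fresh example $y$ from $Tp_i$ satisfies $i\in S_y$ with probability at least $w\lambda/2$.

The list is the union of the sets $E(S)$, over all $S$ obtained from $S_0$ by applying $S\mapsto S_y$ along a subsequence of fewer than $t$ examples. It has the stated size.

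For the analysis, start at $S_0$, replace $S$ by $S_y$ whenever $i\in S_y$, and stop as soon as $i\in E(S)$. The current set always contains $i$, so fewer than $t$ replacements occur. The expected number of examples read is thus at most $2t/(w\lambda)$. By Markov's inequality, the process stops within $n$ examples with probability at least $1-\delta$. In that case $i$ is in the list. □

**Proof of Theorem 6.2.** In both parts we choose densities $\rho_1>\dots>\rho_L$ and weights $w_j$ summing to 1, with $\rho_1=Q^{-10}$ and $w_1\ge1/2$. Put $N=Q^4/\rho_L$. For each $j$, take a family $(u_{ij})_{i\le M}$ of density $\rho_j$ from Lemma 6.3. The class consists of the distributions $p_i=\sum_jw_ju_{ij}$. The parameters are:

- For $\mathscr D_1$: $Q=2^L$, $M=2^{L^2}$, $\rho_j=Q^{-10j}$, and $w_j=2^{-j}$ for $j<L$.
- For $\mathscr D_2$: $Q=4^L$, $M=2^{2^L}$, $\rho_j=Q^{-5\cdot2^j}$, and $w_j=L^{-2}$ for $j>1$.

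For large $L$ the hypotheses of Lemma 6.3 hold. Let $\lambda_j$ be the leak of $T$ at density $\rho_j$.

*Reduced entropy.* Suppose that the reduced entropy $h$ at accuracy $1/8$ is less than $\log(M/Q^{14})$. Then some $Q^{14}$ indexes share an approximant $v$. Let $B$ be the support of one of these distributions, so that $u(B)\le2\rho_1$.

No point has $p_i$-mass above $Q^{-4}$. Each of these indexes therefore satisfies
$$p_i(X\setminus B)\le1/4+2hQ^{-4}\le0.3,$$
and hence $u_{i1}(X\setminus B)\le0.6$. This contradicts Lemma 6.3(a) and proves both lower bounds.

*Learning $T\mathscr D_1$.* It suffices to reach error $O(\varepsilon)$. If $\varepsilon<Q^{-1/2}$, then $\log M\le2L\log(1/\varepsilon)$, and Corollary 3.2 applies to the whole class. Otherwise let $J=\lceil\log(2/\varepsilon)\rceil$, which is less than $L$.

Suppose first that $w_j\lambda_j\le\varepsilon/J$ for all $j\le J$. By Lemma 6.4(a), all but $2Q^{10J+4}$ indexes satisfy
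$$D(Tp_i,Tu)\le2\varepsilon+2/Q+2^{1-J}\le4\varepsilon .$$
Take the list consisting of $Tu$ and the exceptional $Tp_i$.

Suppose instead that $w_j\lambda_j>\varepsilon/J$ for some $j\le J$. Then $\lambda_j\ge4/Q$. Apply Lemma 6.4(b) to the set of all indexes, with $\rho=\rho_j$, $\rho'=\rho_{j+1}$, $w=w_{j+1}\ge w_j/2$, $t=L$ and $\delta=1/10$. This uses $O(LJ/\varepsilon)$ examples.

In either case the logarithm of the size of the list is $O(LJ)$. Corollary 3.2, with $O(LJ/\varepsilon^2)$ fresh examples, gives error $O(\varepsilon)$. The overall probability of success is at least $4/5$.

*Learning $T\mathscr D_2$.* If $\lambda_1\le1/L$, then all but $Q^{14}$ indexes satisfy $D(Tp_i,Tu)\le5/L$, and we form the list as before.

Otherwise apply Lemma 6.4(b) for $j=L,L-1,\dots,2$, each time to the previous list and with fresh examples. Use $\rho=\rho_1$, $\rho'=\rho_j$, $w=L^{-2}$, $t=16$ and $\delta=1/10L$. Each stage takes $n\le320L^4$ examples.

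Before stage $j$ the list has fewer than $\rho_j^{-4}$ members, as is true at the start. Since $Q^5\rho_j/\rho_1\le\rho_j^{1/4}$, the lemma applies. The new list has size at most
$$Q^4\rho_j^{-1}(en/16)^{16}<\rho_j^{-2}=\rho_{j-1}^{-4}.$$
The final list has fewer than $Q^{40}$ members and contains the target with probability at least $9/10$.

In either case, Corollary 3.2 with $\varepsilon=1/L$ gives error at most $44/L$ from $O(L^3)$ further examples. □

**Remark 6.5.** The power of $\varepsilon$ in (4.2) is also optimal. Let $1/L\le\theta\le1$, and replace each $p_i\in\mathscr D_1$ by $(1-\theta)\delta_*+\theta p_i$, where $*\notin X$. The argument above gives reduced entropy at least $L^2-14L$ at accuracy $\theta/8$.

For a map $\varphi$, the same learner reaches error $O(\eta)$, where $\eta=\theta\varepsilon$, after two changes. In Lemma 6.4(b), the weight $w$ is multiplied by $\theta$. In Corollary 3.2, used at accuracy $\eta\le\theta$, the number of examples can be multiplied by $\theta$. This is because the source has an atom of mass at least $1-\theta$. Every test then has variance at most $\theta$, so Bernstein's inequality applies, and $\mathbb E\|f_\sigma-p'\|_2^2\le2\theta/m$.

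Accuracies $\eta\ge2\theta$ need no learning. Thus, with $K=\theta L$, we have $m^*(\eta)\le CK\eta^{-2}\log(2/\eta)$ for all $\eta\le1$, while the reduced entropy at accuracy $\theta/8$ is at least $K^2/(2\theta^2)$.
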